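# THE BERNSTEIN–VON MISES THEOREM FOR THE INVERSE SCATTERING PROBLEM ON GROWING AND UNKNOWN PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian recovery of a piecewise constant refractive index in $\mathbb R^n$, $n=2,3$, from $N$ noisy far-field measurements at one wave number. Furuya and Wang proved a Bernstein–von Mises theorem for a fixed, known partition. We prove one, in total variation and with a polynomial rate, for quasi-uniform partitions with up to $c(\log N/\log\log N)^n$ cells. We assume an interior true parameter, a regular prior and a sufficiently rich design, which may be confined to any open aperture. The partition may be unknown, including its number of cells and its combinatorial type, provided that it is a regular simplicial complex and the jumps of the index across its facets are bounded below. The order of growth is optimal at every medium in the plane, and at homogeneous media on known partitions in $\mathbb R^3$.

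## 1. Introduction

This paper concerns the asymptotic normality of the posterior in inverse medium scattering, when the refractive index is piecewise constant on a partition that becomes finer with the sample size and need not be known. Let $n=2$ or $3$, let $k>0$, and let $B$ be the unit ball of $\mathbb R^n$. Suppose that $q\in L^\infty(\mathbb R^n)$ vanishes outside $B$ and $\operatorname{Im}q\ge0$. For $d\in\mathbb S^{n-1}$, the total field $u_q(x,d)=e^{ikx\cdot d}+u_q^{\rm sca}(x,d)$ solves

$$\Delta u_q+k^2(1+q)u_q=0\quad\text{in }\mathbb R^n,$$

where $u_q^{\rm sca}$ satisfies the Sommerfeld radiation condition. The far-field pattern $u_q^\infty$ is defined by

$$u_q^{\rm sca}(x,d)=\frac{e^{ik|x|}}{|x|^{(n-1)/2}}\Big(u_q^\infty(\hat x,d)+O(|x|^{-1})\Big),\qquad \hat x=x/|x|.$$

We wish to infer $q$ from noisy values of $u_q^\infty$ on $\Sigma=\mathbb S^{n-1}\times\mathbb S^{n-1}$.

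The far-field pattern determines $q$ [SU87, Nac88, Buk08]. In smoothness classes, the known stability estimates and posterior contraction rates are logarithmic [HH01, FKW24]. In a fixed finite-dimensional class the stability is Lipschitz [Bou13], even for finitely many measurements [AS22]. For analytic finite-dimensional classes, Hölder stability and uniqueness from few random samples were recently obtained in [Câr26] and [APSS26]. For the Dirichlet-to-Neumann map in $\mathbb R^3$, [BHFS16] bounds the Lipschitz constant on a known partition with $J$ cells by $\exp(CJ^{4/7})$, and [BHFV15] proves Lipschitz stability for an unknown tetrahedral partition with values in a given finite set.

The closest result to ours is that of Furuya and Wang [FW, Theorem 2.4], which follows Bohr's work on the Calderón problem [Boh22]. They prove a Bernstein–von Mises (BvM) theorem, without a rate, for absorbing media on a fixed and known partition. General BvM theorems in growing dimension [Spo13, Lu17, Kat23] take quantitative identifiability as a hypothesis, so they do not say how many cells far-field data can support.

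We answer this question up to a constant factor. Put

$$\gamma_N=\log N/\log\log N .$$

1. For quasi-uniform partitions with at most $c\gamma_N^n$ cells, the BvM theorem holds with a polynomial rate, under the conditions on the true parameter, the design and the prior in Theorem 2.4 and Corollary 3.1. Real media and limited apertures are allowed.
2. The partition need not be known if it is a regular simplicial complex with jumps bounded below. One prior, independent of $N$, then selects the number of cells and the combinatorial type, and the vertices and values are jointly asymptotically normal (Corollary 3.2).
3. Suppose that one experiment uses at most $N$ pairs of directions. The Gaussian approximation fails at every medium with $C\gamma_N^{2(n-1)}$ cells or more. For known partitions in $\mathbb R^3$, it fails at homogeneous media already with $C\gamma_N^3$ cells (Theorem 2.5).

We do not identify the best constants. For $n=3$, the range between $\gamma_N^3$ and $\gamma_N^4$ remains open at inhomogeneous media and for unknown partitions.

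The analytic work is done in $H^{-1}$, where moving an interface and changing a value are both Lipschitz perturbations. Several tools are borrowed:

- complex geometrical optics solutions [SU87, Häh96], averaged over directions in symbol-weighted norms as in [HT13];
- Bukhgeim's phases [Buk08], averaged over the critical point as in [BIY15];
- truncated spherical harmonic expansions as in [HH01], and the absorption of high frequencies by an inverse inequality as in [BHFS16];
- dimension counts in the spirit of [Man01, Ron06];
- the remaining-mass condition of [GGV00], and priors that penalise complexity as in [CSV15].

Section 2 gives the model and the theorems, and Section 3 their consequences. Section 4 contains the analytic estimates, which are used in Section 5 to prove the theorems. A geometric lemma is proved in Appendix A.

## 2. General framework and main results

Fix a constant $A$, larger than a sufficiently large number depending only on $n$. Constants $c,C>0$ depend only on $n,k,A$. Let

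$$\mathcal M=\{q\in L^\infty(\mathbb R^n):\ \operatorname{supp}q\subset\bar B,\ |q|\le A,\ \operatorname{Im}q\ge0\},$$

with the Borel $\sigma$-algebra of $L^1$. For an integer $m\ge2$, we consider two classes $\mathcal Q_m\subset\mathcal M$. In each of them the values may be complex, or may be restricted to be real.

**(K) Known partition.** Let $D_1,\dots,D_J\subset B$ be disjoint measurable cells, each of volume at most $Am^{-n}$ and containing a ball of radius $1/(Am)$. The class $\mathcal Q_m$ consists of all $q=\sum_j\theta_j\chi_{D_j}$ in $\mathcal M$.

**(U) Unknown partition.** Call $q\in\mathcal M$ *$\mu$-regular* if $q=\sum_T\theta_T\chi_T$, where the cells $T$ are $n$-simplices which together with their faces form a finite simplicial complex, and:

- (i) $\operatorname{diam}T\le A/\mu$, and disjoint simplices of any dimensions are at distance at least $1/(A\mu)$;
- (ii) $|\theta_T|\ge1/A$, and $|\theta_T-\theta_{T'}|\ge1/A$ whenever distinct cells $T,T'$ share a facet.

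The class $\mathcal Q_m$ consists of the media that are $\mu$-regular for some $\mu\in[1,m]$. By (ii), such a medium determines its cells.

Fix the true medium $q_0\in\mathcal Q_m$, with $J\ge1$ cells. The parameter $\theta\in\mathbb R^K$ lists the values on these cells and, in case (U), the coordinates of the vertices. Thus $J\le K\le CJ\le Cm^n$. We write $q_\theta$ for the corresponding medium, so that $q_0=q_{\theta_0}$.

The design variables $X_i=(X_{i1},\dots,X_{is})\in\Sigma^s$ are i.i.d., and $\lambda$ denotes the average of the laws of $X_{11},\dots,X_{1s}$. We observe $Z_N=\{(Y_i,X_i)\}_{i=1}^N$, where

$$Y_{ij}=u_{q_0}^\infty(X_{ij})+\varepsilon_{ij},\qquad 1\le i\le N,\ 1\le j\le s .$$

The real and imaginary parts of the $\varepsilon_{ij}$ are independent standard normal variables, independent of the design. Let $P^N_{\theta_0}$ be the law of $Z_N$. A prior $\Pi$ on $\mathcal M$ gives the posterior

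$$d\Pi(q|Z_N)\propto e^{\ell_N(q)}d\Pi(q),\qquad \ell_N(q)=-\frac12\sum_{i,j}|Y_{ij}-u_q^\infty(X_{ij})|^2 .$$

Let $\mathcal P_L$ be the space of polynomials on $\Sigma$ of degree at most $L$ in each of $\hat x$ and $d$. Its dimension is at most $CL^{2(n-1)}$. Let $\kappa=\kappa(n,k,A)$ be the integer in Proposition 4.8.

**Assumption 2.1.** For a number $W\ge4Am$, the following hold.

- **(A1)** We have $q_\theta\in\mathcal Q_m$ for all $\theta\in\Theta_0:=\{|\theta-\theta_0|\le1/W\}$. In case (U), the displaced simplices form the complex of $q_\theta$.
- **(A2)** We have $s\le W$ and $\lambda\ge\lambda'/W$, where $\lambda'$ is a probability measure with $\|p\|_\infty\le A^{\kappa m}\|p\|_{L^2(\lambda')}$ for all $p\in\mathcal P_{\kappa m}$.
- **(A3)** The restriction of $\Pi$ to $\{q_\theta:\theta\in\Theta_0\}$ has a Lebesgue density $\pi(\theta)$, with $\pi(\theta_0)\ge e^{-W}$ and $\Pi(\mathcal M\setminus\mathcal Q_m)\le N^{-K-2}\pi(\theta_0)$.

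Everything except $n,k,A$ may depend on $N$. The map $\theta\mapsto q_\theta$ is injective on $\Theta_0$, because vertices move by at most a quarter of their mutual distance. We can therefore regard $\theta$ as a function of $q$, defined on $\mathcal Q_m$ in case (K) and on the image of $\Theta_0$ in case (U). Elsewhere we set $\theta(q)=0$.

**Remark 2.2.** Here are two designs that satisfy (A2). Put $L=\kappa m$.

(a) Let $\lambda$ be uniform on the product of two sets of $S$ directions, each $1/(8L)$-dense in $\mathbb S^{n-1}$. Choose $1/(4L)$-dense subsets with at most $C(n)L^{n-1}$ points, and let $\lambda'$ be uniform on their product. Bernstein's inequality on great circles gives
$$\|p\|_\infty\le2\max_{\operatorname{supp}\lambda'}|p|\le A^L\|p\|_{L^2(\lambda')} .$$
So (A2) holds if $W\ge\max(s,S^2)$, and $S\asymp m^{n-1}$ directions suffice. This covers the designs (I) and (II) of [FW] for large $S$; they have $s=S$ and $s=1$.

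(b) Let $s=1$ and let $\lambda$ be uniform on a non-empty open set $\omega\subset\Sigma$. Sums of Laplace eigenfunctions on $\Sigma$ with eigenvalues at most $\nu^2$ satisfy $\|p\|_{L^2(\Sigma)}\le C_\omega e^{C_\omega\nu}\|p\|_{L^2(\omega)}$ [JL99]. Also $\|p\|_\infty\le C(n)L^{n-1}\|p\|_{L^2(\Sigma)}$ on $\mathcal P_L$. Hence (A2) holds for all $m$ once $A$ is large in terms of $\omega$.

Let $\mathbb I:\mathbb R^K\to C(\Sigma)$ be the derivative of $\theta\mapsto u^\infty_{q_\theta}$ at $\theta_0$, given explicitly by (4.2). The information matrix is defined by
$$v^T\mathbb N_{\theta_0}v=s\|\mathbb Iv\|^2_{L^2(\lambda)} .$$
Put $\Lambda=Wm^m$.

**Theorem 2.3.** *Under (A1) and (A2), the eigenvalues of $\mathbb N_{\theta_0}$ lie in $[\Lambda^{-C},\Lambda^C]$.*

Define the score $\Delta_N\in\mathbb R^K$ and the efficient centring $\Psi_N$ by

$$\Delta_N\cdot v=N^{-1/2}\sum_{i,j}\operatorname{Re}\big(\bar\varepsilon_{ij}\,\mathbb Iv(X_{ij})\big),\qquad \Psi_N=\theta_0+N^{-1/2}\mathbb N_{\theta_0}^{-1}\Delta_N .$$

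Let $\bar\theta_N$ be the posterior mean of $\theta$. Our main result is the following.

**Theorem 2.4.** *There is $C_0=C_0(n,k,A)$ with the following property. Consider case (K) or (U), let $N\ge3$, and let Assumption 2.1 hold. Put*

$$\delta_N=\Lambda^{C_0}\frac{(\log N)^{3/2}}{\sqrt N},\qquad \omega_N=\sup_{\theta\in\Theta_0,\ |\theta-\theta_0|\le\delta_N}\Big|\log\frac{\pi(\theta)}{\pi(\theta_0)}\Big|,$$

*and suppose that $\epsilon_N:=C_0(\delta_N+\omega_N)\le1$. Then, with $P^N_{\theta_0}$-probability at least $1-3/N$, the posterior gives mass at least $1-\epsilon_N$ to $\{q_\theta:\theta\in\Theta_0\}$, and*

$$\big\|\mathcal L\big(\sqrt N(\theta-\hat\theta)\,|\,Z_N\big)-\mathcal N_K(0,\mathbb N_{\theta_0}^{-1})\big\|_{\rm TV}\le\epsilon_N\quad\text{for }\hat\theta\in\{\Psi_N,\bar\theta_N\},\tag{2.1}$$

$$\sqrt N\,\big|\mathbb N_{\theta_0}^{1/2}(\bar\theta_N-\Psi_N)\big|\le\epsilon_N.\tag{2.2}$$

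*Moreover, under $P^N_{\theta_0}$,*

$$\big\|\mathcal L\big(\sqrt N(\Psi_N-\theta_0)\big)-\mathcal N_K(0,\mathbb N_{\theta_0}^{-1})\big\|_{\rm TV}\le\epsilon_N.\tag{2.3}$$

Theorem 2.4 of [FW] follows from case (K) with $m,W$ fixed and $\pi$ continuous. Their ball is arbitrary, but a dilation only changes $k$ and multiplies the far-field pattern by a constant, which does not affect our proofs.

The next theorem limits the number of cells.

**Theorem 2.5.** *There are $C_*$ and $N_0$, depending only on $n,k,A$, such that the following holds for $N\ge N_0$, any $m$, any $q_0\in\mathcal Q_m$ and any design with $s\le N$. Suppose that either*

- *(a) $J\ge C_*\gamma_N^{2(n-1)}$, or*
- *(b) $n=3$, we are in case (K), $q_0$ is constant on $B$, and $J\ge C_*\gamma_N^3$.*

*Then either $\mathbb N_{\theta_0}$ is singular, or the distance in (2.1) is at least $1-1/N$ for every prior, every $Z_N$ and every centring $\hat\theta$.*

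*In case (a), let $r>0$ be such that all real changes of the values of $q_0$ by at most $r$ give media in $\mathcal Q_m$. Then some $v$ with $|v|=r$ satisfies $\|P^N_{\theta_0+v}-P^N_{\theta_0-v}\|_{\rm TV}\le1/N$.*

## 3. Consequences of Theorem 2.4

We first make the admissible growth explicit.

**Corollary 3.1.** *There is $c_1=c_1(n,k,A)>0$ such that the following holds for large $N$. If Assumption 2.1 holds with $m\le c_1\gamma_N$ and $W\le N^{c_1}$, and $\log\pi$ is $W$-Lipschitz on $\Theta_0$, then $\epsilon_N\le N^{-1/3}$.*

*Proof.* We have $m^m\le N^{c_1}$, so $\Lambda\le N^{2c_1}$. Also $\omega_N\le W\delta_N$. Take $c_1$ small. □

Next we construct a prior for case (U) that uses neither $N$ nor the true partition. For a labelled abstract complex $\sigma$ with $J$ cells, let $\Theta_\sigma$ be the set of $\theta$ that describe a $J^{1/n}$-regular medium of type $\sigma$. Retain only those $\sigma$ for which $\Theta_\sigma$ has positive volume, and only those $J$ for which such a $\sigma$ exists. The prior $\Pi^*$ draws $J$ with probability proportional to $e^{-J^2}$, then $\sigma$ uniformly, then $\theta$ uniformly from $\Theta_\sigma$.

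**Corollary 3.2.** *Let $\Pi=\Pi^*$, let $s=1$, and let $\lambda$ be uniform on a non-empty open set $\omega\subset\Sigma$. There are $c_2>0$ and $N_0$, depending only on $n,k,A,\omega$, with the following property. If $N\ge N_0$, $\sigma$ has $J\le c_2\gamma_N^n$ cells, and $\Theta_\sigma$ contains the closed ball of radius $N^{-c_2}$ about $\theta_0$, then the conclusions of Theorem 2.4 hold with $\epsilon_N\le N^{-1/3}$. In particular, the posterior selects the true combinatorial type.*

*Proof.* Enlarge $A$ in the definition of $\mathcal Q_m$ so that Remark 2.2(b) applies. Take $m=\lfloor c_1\gamma_N\rfloor$, $W=N^{c_1}$ and $c_2=\min(c_1,c_1^n/4)$. For large $N$, (A1) and (A2) hold and $J\le m^n/2$.

A medium determines its complex up to relabelling, so $\pi$ is constant on $\Theta_0$. There are at most $e^{CJ\log2J}$ labelled complexes with $J$ cells, and $|\Theta_\sigma|\le C^J$. Hence
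$$\pi(\theta_0)\ge e^{-J^2-CJ\log2J},\qquad \Pi^*(\mathcal M\setminus\mathcal Q_m)\le Ce^{-m^{2n}} .$$
Since $K\le Cm^n$ and $m^n/\log N\to\infty$, (A3) holds for large $N$. Apply Corollary 3.1. □

Finally, credible balls have the correct frequentist coverage.

**Corollary 3.3.** *In the setting of Theorem 2.4, let $|\cdot|_*$ be any deterministic norm on $\mathbb R^K$ and let $0<\alpha<1$. Let $C_N$ be the smallest closed $|\cdot|_*$-ball about $\bar\theta_N$ with posterior mass at least $1-\alpha$. Then*
$$|P^N_{\theta_0}(\theta_0\in C_N)-(1-\alpha)|\le CK^{1/4}\epsilon_N .$$

*Proof.* Let $\Phi$ be the distribution function of $|V|_*$ for $V\sim\mathcal N_K(0,\mathbb N_{\theta_0}^{-1})$. By (2.1), with probability at least $1-3/N$, the radius of $C_N$ lies between $r_-/\sqrt N$ and $r_+/\sqrt N$, where $\Phi(r_\pm)=1-\alpha\pm\epsilon_N$. If one of these levels is outside $(0,1)$, the corresponding half of the claim is trivial.

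By (2.2) and (2.3), on the same event $\sqrt N\,\mathbb N_{\theta_0}^{1/2}(\bar\theta_N-\theta_0)$ is within $\epsilon_N$ of a vector whose law is $\epsilon_N$-close to $\mathcal N_K(0,I)$. Every convex body has standard Gaussian surface area at most $4K^{1/4}$ [Bal93]. So enlarging or shrinking the bodies $\mathbb N_{\theta_0}^{1/2}\{|z|_*\le r_\pm\}$ by $\epsilon_N$ changes their measures by at most $4K^{1/4}\epsilon_N$. □

## 4. Some analytic aspects of the inverse scattering problem

Write $B_r$ for the ball of radius $r$ about $0$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. With the unitary Fourier transform, put
$$\|h\|_{-1}^2=\int\langle\xi\rangle^{-2}|\hat h(\xi)|^2d\xi .$$
Restricting the integral to $|\xi|\le\rho$ or to $|\xi|>\rho$ defines $\|h\|_{\le\rho}$ and $\|h\|_{>\rho}$. Let $H_B^{-1}$ consist of the $h\in H^{-1}(\mathbb R^n)$ supported in $\bar B$. Fix $\chi\in C_c^\infty(B_2)$ equal to $1$ near $\bar B$. For $h\in H^{-1}_B$, the bilinear pairing $\langle h,f\rangle:=\langle h,\chi f\rangle$ is bounded by $C\|h\|_{-1}\|f\|_{H^1(B_2)}$.

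### 4.1. The forward map

Let $\Gamma$ be the outgoing fundamental solution, so that $(\Delta+k^2)\Gamma=-\delta$. Put $\mathcal K_qv=k^2\Gamma*(qv)$ and $U_q=(I-\mathcal K_q)^{-1}$. By the Lippmann–Schwinger equation [CK19, Chapter 8],

$$u_q(\cdot,d)=U_qe^{ikx\cdot d},\qquad u_q^\infty(\hat x,d)=C_n\int e^{-ik\hat x\cdot y}q(y)u_q(y,d)\,dy,$$

with a constant $C_n\ne0$. For $q,q'\in\mathcal M$ and $h\in H_B^{-1}$, define

$$T_{q,q'}h(\hat x,d)=C_n\big\langle h,\ u_q(\cdot,d)\,u_{q'}(\cdot,-\hat x)\big\rangle .$$

**Lemma 4.1.** *Let $q,q'\in\mathcal M$.*

*(a) $U_q$ has norm at most $C$ on $C^1(\bar B_2)$ and on $H^1(B_2)$. If $q_j\to q$ weak-$*$ in $\mathcal M$ and $v\in C^1(\bar B_2)$, then $U_{q_j}v\to U_qv$ in $C^1(\bar B_2)$.*

*(b) $\|(U_q-U_{q'})v\|_{H^1(B_2)}\le C\|q-q'\|_{-1}\|v\|_{C^1(\bar B_2)}$.*

*(c) $u_q^\infty-u_{q'}^\infty=T_{q,q'}(q-q')$, and $\|T_{q,q'}h\|_{C^3(\Sigma)}\le C\|h\|_{-1}$.*

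*(d) For $L\ge1$ there is a linear map $T^L_{q,q'}:H_B^{-1}\to\mathcal P_L$, depending continuously on $q,q'$ in $\|\cdot\|_{-1}$, such that*
$$\|T_{q,q'}h-T^L_{q,q'}h\|_\infty\le(C/L)^L\|h\|_{-1}.\tag{4.1}$$

*Proof.* (a) The operators $\mathcal K_q:L^6(B)\to W^{2,6}(B_2)\subset C^{1,1/2}(\bar B_2)$ are uniformly bounded. Since $\operatorname{Im}q\ge0$, the direct problem has at most one solution, so $I-\mathcal K_q$ is invertible on $C(\bar B_2)$.

Suppose that the inverses were not uniformly bounded. Then there would be $q_j,u_j$ with $\|u_j\|_\infty=1$ and $u_j-\mathcal K_{q_j}u_j\to0$. Along a subsequence, $u_j\to u$ uniformly and $q_j\to q\in\mathcal M$ weak-$*$. This gives $u=\mathcal K_qu$ with $u\neq0$, which is impossible.

The two bounds now follow from $U_q=I+\mathcal K_qU_q=I+U_q\mathcal K_q$ and $H^1\subset L^6$. For the last assertion, $U_{q_j}v$ is precompact in $C^1$, and each limit solves $u=v+\mathcal K_qu$.

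(b) We have $(U_q-U_{q'})v=k^2U_q\,\Gamma*((q-q')U_{q'}v)$, and convolution with $\Gamma$ maps $H_B^{-1}$ boundedly to $H^1(B_2)$.

(c) Put $u=u_q(\cdot,d)$ and $u'=u_{q'}(\cdot,-\hat x)$. Then
$$u_q^\infty(\hat x,d)=C_n\langle qu,u'-\mathcal K_{q'}u'\rangle,\qquad u_{q'}^\infty(-d,-\hat x)=C_n\langle q'u',u-\mathcal K_qu\rangle .$$
As $\Gamma$ is even, the difference is $C_n\langle q-q',uu'\rangle$. The case $q=q'$ gives reciprocity, and the identity follows. Derivatives in $\hat x$ and $d$ fall only on the plane waves, so the bound follows from (a).

(d) Replace both plane waves by their Taylor polynomials of degree $L$. The errors are at most $(C/L)^L$ in $C^1(\bar B_2)$. Now use (a) and (b). □

For $v\in\mathbb R^K$, let $v_T$ be its component that changes the value on the cell $T$ of $q_0$. In case (U), let $V$ be the piecewise affine interpolant of its vertex displacements. Define

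$$\langle Dv,f\rangle=\sum_T\Big(v_T\int_Tf+\theta_{0,T}\int_{\partial T}f\,V\cdot\nu\,dS\Big),\qquad \mathbb Iv=T_{q_0,q_0}Dv,\tag{4.2}$$

where $\nu$ is the outer normal. The boundary terms are omitted in case (K).

**Lemma 4.2.** *Assume (A1). Then $\|\mathbb Iv\|_{C^3(\Sigma)}\le m^C|v|$ for all $v$. If $\theta=\theta_0+v\in\Theta_0$, then*
$$\|q_\theta-q_0\|_{-1}\le m^C|v|,\qquad \|u^\infty_{q_\theta}-u^\infty_{q_0}-\mathbb Iv\|_{C^3(\Sigma)}\le m^C|v|^2 .$$

*Proof.* Let $f\in C^1(\bar B_2)$ and $g(t)=\langle q_{\theta_0+tv},f\rangle$. By the transport formula, $g'(t)$ is the first expression in (4.2), evaluated at $\theta_0+tv$. The trace theorem gives $|g'|\le m^C|v|\|f\|_{H^1(B_2)}$. This bounds $Dv$, hence $\mathbb Iv$, and also $h=q_\theta-q_0$.

In barycentric coordinates, $dx$ and $\nu\,dS$ are polynomial in the vertices, and $V$ does not depend on $t$. Hence $|g''|\le m^C|v|^2\|f\|_{C^1}$. The remainder to be estimated equals
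$$C_n\big\langle h-Dv,\ u_{q_0}(\cdot,d)u_{q_0}(\cdot,-\hat x)\big\rangle+C_n\big\langle h,\ (u_{q_\theta}-u_{q_0})(\cdot,d)\,u_{q_0}(\cdot,-\hat x)\big\rangle .$$
The bound on $g''$ controls the first term, and Lemma 4.1(b) controls the second. The same argument applies after differentiating the plane waves in $\hat x$ and $d$. □

### 4.2. Recovery of low frequencies

Throughout this subsection, $q_1,q_2\in\mathcal M$, $T=T_{q_1,q_2}$, $h\in H_B^{-1}$ and $V_j=k^2(1+q_j)\chi_{B_8}$.

**Lemma 4.3.** *If $u_j\in L^2(B_8)$ solves $(\Delta+V_j)u_j=0$ in $B_8$, then for every integer $L\ge2$,*
$$|\langle h,u_1u_2\rangle|\le\big(L^{CL}\|Th\|_\infty+C2^{-L}\|h\|_{-1}\big)\|u_1\|_{L^2(B_8)}\|u_2\|_{L^2(B_8)} .$$

*Proof.* Normalise $\|u_j\|_{L^2(B_8)}=1$. The function $v=u_j-\mathcal K_{q_j}u_j$ solves the Helmholtz equation in $B_8$, has $L^2$ norm at most $C$, and satisfies $u_j=U_{q_j}v$. Expand $v=\sum_l\psi_l(|x|)Y_l(\hat x)$, where $Y_l$ is a spherical harmonic of degree $l$ and
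$$\psi_l(r)=(kr)^{1-n/2}J_{l+n/2-1}(kr)=c_lr^l\big(1+O(1/l)\big)\quad\text{uniformly for }r\le8 .$$
Here $c_l\ge(C(l+1))^{-l-1}$. Orthogonality gives $\|Y_l\|_2\le C\sqrt{l+1}\,8^{-l}/c_l$.

The $l$-th term therefore has norm at most $C2^{-l}$ in $L^2(B_3)$. By interior estimates, the sum over $l\le L$ approximates $v$ in $C^1(\bar B_2)$ to within $C2^{-L}$. By the Funk–Hecke formula, this sum equals $\int e^{ikx\cdot d}g_j(d)\,dS(d)$, where
$$g_j=(2\pi)^{-n/2}\sum_{l\le L}i^{-l}Y_l,\qquad \|g_j\|_2\le L^{CL}.$$
By Lemma 4.1(a), $C_n\langle h,u_1u_2\rangle$ differs from $\int_\Sigma Th(\hat x,d)g_1(d)g_2(-\hat x)$ by at most $C2^{-L}\|h\|_{-1}$. □

We use the following classical fact [SU87, Häh96]. There is $\tau_0=\tau_0(n,k,A)\ge2$ such that, if $\zeta\in\mathbb C^n$, $\zeta\cdot\zeta=0$ and $\tau=|\operatorname{Re}\zeta|\ge\tau_0$, then $(\Delta+V_j)u=0$ has a solution in $B_8$ of the form

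$$u=e^{\zeta\cdot x}(1+r),\qquad \tau\|r\|_{L^2(B_8)}+\|\nabla r\|_{L^2(B_8)}\le C.\tag{4.3}$$

Put $P_\zeta(\eta)=\tau+\big|-|\eta|^2+2i\zeta\cdot\eta\big|$.

**Lemma 4.4.** *Let $\zeta_j\cdot\zeta_j=0$, $|\operatorname{Re}\zeta_j|=\tau\ge\tau_0$ and $\zeta_1+\zeta_2=-i\xi$ with $\xi\in\mathbb R^n$. Then*

$$|\hat h(\xi)|^2\le\tau^{C\tau}\|Th\|_\infty^2+C\sum_{j=1}^2\int\frac{|\hat h(\eta)|^2}{P_{\zeta_j}(\xi-\eta)^2}\,d\eta+C\tau^{n-4}\|h\|_{-1}^2.\tag{4.4}$$

*Proof.* Take $u_j$ from (4.3) and put $w_j=\chi r_j$. Then
$$(\Delta+2\zeta_j\cdot\nabla)w_j=-\chi V_j(1+r_j)+2\nabla\chi\cdot\nabla r_j+(\Delta\chi+2\zeta_j\cdot\nabla\chi)r_j$$
is bounded in $L^2$, so $\|P_{\zeta_j}\hat w_j\|_2\le C$. We have

$$(2\pi)^{n/2}\hat h(\xi)=\langle h,u_1u_2\rangle-\sum_j\int\hat h(\eta)\hat w_j(\xi-\eta)\,d\eta-\langle h,e^{-i\xi\cdot x}w_1w_2\rangle .$$

Since $\|u_j\|_{L^2(B_8)}\le Ce^{8\tau}$, Lemma 4.3 with $L=\lceil C\tau\rceil$ bounds the first term by $\tau^{C\tau}\|Th\|_\infty+\tau^{-1}\|h\|_{-1}$. The Cauchy–Schwarz inequality handles the sum.

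For the last term, write $\zeta_j=a+ib$, so that $a\perp b$ and $|a|=|b|=\tau$. The symbol equals $\tau^2-|\eta+b|^2+2ia\cdot(\eta+b)$. Its zero set $\mathcal Z$ is an $(n-2)$-sphere of radius $\tau$, and
$$P_{\zeta_j}(\eta)\ge c\tau\big(1+\operatorname{dist}(\eta,\mathcal Z)\big),\qquad P_{\zeta_j}(\eta)\ge|\eta|^2/2\ \text{ if }|\eta|\ge4\tau .$$
Consequently $\int P_{\zeta_j}^{-4}\le C\tau^{n-6}$ and $\int|\eta|^4P_{\zeta_j}^{-4}\le C\tau^{n-2}$. The Hausdorff–Young and Hölder inequalities give
$$\tau\|w_j\|_4+\|\nabla w_j\|_4\le C\tau^{(n-2)/4} .$$
Since $|\xi|\le2\tau$, it follows that $\|e^{-i\xi\cdot x}w_1w_2\|_{H^1}\le C\tau^{(n-4)/2}$. □

For $n=2$, take $\zeta_{1,2}=(\pm\xi^\perp-i\xi)/2$. Then $\tau=|\xi|/2$ and
$$P_{\zeta_j}(\xi-\eta)=\tau+|\eta||\xi-\eta|\ge c\langle\eta\rangle\langle\xi-\eta\rangle .$$
Thus, for $|\xi|\ge2\tau_0$,

$$|\hat h(\xi)|^2\le|\xi|^{C|\xi|}\|Th\|_\infty^2+C\int\frac{|\hat h(\eta)|^2\,d\eta}{\langle\eta\rangle^2\langle\xi-\eta\rangle^2}+C|\xi|^{-2}\|h\|_{-1}^2.\tag{4.5}$$

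This says nothing about bounded frequencies. For those we need injectivity on $H_B^{-1}$.

**Lemma 4.5.** *If $n=2$ and $Th=0$, then $h=0$.*

*Proof.* Multiply (4.5) by $\langle\xi\rangle^{-1}$ and integrate. Since $\sup_\eta\int\langle\xi\rangle^{-1}\langle\xi-\eta\rangle^{-2}d\xi<\infty$, we obtain $h\in H^{-1/2}$. Letting $L\to\infty$ in Lemma 4.3 shows that $\langle h,u_1u_2\rangle=0$ for all solutions in $\Omega=B_8\subset\mathbb C$.

For $z_0\in\Omega$, let $\phi=i\tau(z-z_0)^2/2$ and $E=E_{z_0}=e^{\phi-\bar\phi}$. The map $f\mapsto(\tau/\pi)\langle f,E_{z_0}\rangle$, whose output is viewed as a function of $z_0$, is the Fourier multiplier $e^{-i(\eta_1^2-\eta_2^2)/(4\tau)}$. Hence $(\tau/\pi)\langle h,E_{z_0}\rangle\to h$ in distributions as $\tau\to\infty$. By density of $C_c^\infty$, the multiplier formula also shows that $\int fE_{z_0}\to0$ uniformly in $z_0$ for every $f\in L^1$.

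Let $\mathcal C$ and $\bar{\mathcal C}$ be the Cauchy transforms on $\Omega$, with $\bar\partial\mathcal C=\partial\bar{\mathcal C}=I$. They are bounded $L^2\to H^1$ and $L^4\to L^\infty$. The functions $u_1=e^\phi(1+r_1)$ and $u_2=e^{-\bar\phi}(1+r_2)$ are solutions provided that
$$r_1=-\tfrac14\mathcal C\bar E\bar{\mathcal C}\big(EV_1(1+r_1)\big),\qquad r_2=-\tfrac14\bar{\mathcal C}\bar E\mathcal C\big(EV_2(1+r_2)\big).$$

Both transforms are compact on $L^2(\Omega)$, and multiplication by $\bar E$ tends weakly to zero. So $\mathcal C\bar E\bar{\mathcal C}$ and $\bar{\mathcal C}\bar E\mathcal C$ tend to zero in norm, uniformly in $z_0$. For large $\tau$, Neumann series solve both equations.

By duality, $\|\bar{\mathcal C}(EV_1)\|_{L^2(\Omega)}\le C\|EV_1\|_{-1}$, and likewise for $V_2$. The equations give, in turn,
$$\|r_j\|_2\le C\|EV_j\|_{-1},\qquad \|r_j\|_{H^1}\le C\|EV_j\|_{-1},\qquad \|r_j\|_\infty\le C .$$
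From $\langle h,u_1u_2\rangle=0$ we deduce

$$|\langle h,E\rangle|\le C\|Eh\|_{-1}\big(\|EV_1\|_{-1}+\|EV_2\|_{-1}\big).\tag{4.6}$$

We now average in $z_0$. Up to a unimodular constant, $E_{z_0}$ is $E_0$ times a plane wave of frequency $-2\tau\bar z_0$. Moreover,
$$\int_\Omega\langle\eta-2\tau\bar z_0\rangle^{-2}dz_0\le\frac{C\log\tau}{\tau^2+|\eta|^2} .$$
Multiplication by a fixed cutoff times $E_0$ is uniformly bounded for the norm $\tau\|f\|_2+\|\nabla f\|_2$, and hence for its dual. So every $f\in H^{-1}$ supported in $\bar\Omega$ satisfies
$$\int_\Omega\|E_{z_0}f\|_{-1}^2\,dz_0\le C\log\tau\int\frac{|\hat f(\eta)|^2}{\tau^2+|\eta|^2}\,d\eta .$$
The right side is $O(\tau^{-1}\log\tau)$ for $f=h\in H^{-1/2}$, and $O(\tau^{-2}\log\tau)$ for $f=V_j$. By (4.6),
$$\int_\Omega\tau|\langle h,E_{z_0}\rangle|\,dz_0=O(\tau^{-1/2}\log\tau).$$
Hence $h=0$. □

**Proposition 4.6.** *For $n=2,3$ and $\rho\ge2$,*
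$$\|h\|_{\le\rho}\le\rho^{C\rho}\|Th\|_\infty+\tfrac12\|h\|_{-1}.$$

*Proof.* Let $n=3$ and $\tau\ge\max(\rho,\tau_0)$. For $0<|\xi|\le\rho$ and a unit vector $e\perp\xi$, put $e'=\xi\times e/|\xi|$ and
$$\zeta_{1,2}=\pm\tau e+i\Big(-\xi/2\pm\sqrt{\tau^2-|\xi|^2/4}\;e'\Big).$$
Then $P_{\zeta_j}(\xi-\eta)\ge\tau(1+|e\cdot\eta|)$. If $\xi/|\xi|$ is uniform on the sphere and $e$ is uniform on the orthogonal circle, then $e$ is uniform on the sphere. Polar coordinates therefore give

$$\int_{|\xi|\le\rho}\langle\xi\rangle^{-2}\operatorname*{avg}_{e\perp\xi}P_{\zeta_j}(\xi-\eta)^{-2}\,d\xi\le\frac{4\pi\rho}{\tau^2}\int_0^1\frac{dt}{(1+t|\eta|)^2}=\frac{4\pi\rho}{\tau^2(1+|\eta|)} .$$

For $|\eta|>10\tau$, the left side is also at most $C\rho|\eta|^{-4}$. So it is at most $C(\rho/\tau)\langle\eta\rangle^{-2}$ for every $\eta$. Averaging and integrating (4.4), we obtain
$$\|h\|_{\le\rho}^2\le C\rho\,\tau^{C\tau}\|Th\|_\infty^2+C(\rho/\tau)\|h\|_{-1}^2 .$$
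Choose $\tau$ to be a large constant multiple of $\rho$.

Let $n=2$. By Cauchy–Schwarz, $\int_{|\xi|\ge R}\langle\xi\rangle^{-2}\langle\xi-\eta\rangle^{-2}d\xi\le C/R$. By (4.5), we can fix $R=R(k,A)$ so that the frequencies $R\le|\xi|\le\rho$ contribute at most $\rho^{C\rho}\|Th\|_\infty+\frac14\|h\|_{-1}$. It remains to prove, uniformly in $q_1,q_2\in\mathcal M$, that
$$\|h\|_{\le R}\le C\|Th\|_\infty+\tfrac14\|h\|_{-1}.$$

If this fails, there are $h_i,q_{1,i},q_{2,i}$ with
$$\|h_i\|_{-1}=1,\qquad \|h_i\|_{\le R}\ge\tfrac14,\qquad T_{q_{1,i},q_{2,i}}h_i\to0 .$$
Pass to a weak limit $h\in H_B^{-1}$ and to weak-$*$ limits $q_1,q_2$. The $\hat h_i$ converge pointwise and boundedly on $|\xi|\le R$, so $h\ne0$. Lemma 4.1(a) gives $T_{q_1,q_2}h=0$, contradicting Lemma 4.5. □

### 4.3. Stability for the sampled data

High frequencies are controlled by the next lemma, which is proved in Appendix A.

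**Lemma 4.7.** *Let $q,q'\in\mathcal Q_m$ and $h=q-q'$.*

*(a) For $\rho\ge m$, we have $\|h\|_{>\rho}\le C(m/\rho)^{1/2}\|h\|_{-1}$.*

*(b) If $\|h\|_{-1}\le m^{-C}$, then the cells of $q$ and $q'$ correspond one to one, in case (U) by an isomorphism of complexes. Corresponding values, and in case (U) corresponding vertices, differ by at most $m^C\|h\|_{-1}$.*

**Proposition 4.8.** *There is an integer $\kappa=\kappa(n,k,A)$ such that (A2) implies*
$$\|q-q'\|_{-1}\le\Lambda^C\|u_q^\infty-u_{q'}^\infty\|_{L^2(\lambda)}\qquad\text{for all }q,q'\in\mathcal Q_m .$$

*Proof.* Put $h=q-q'$ and $F=T_{q,q'}h=u_q^\infty-u_{q'}^\infty$. Choose $\rho=Cm$ so that $\|h\|_{>\rho}\le\frac14\|h\|_{-1}$. Proposition 4.6 gives $\|h\|_{-1}\le m^{C_1m}\|F\|_\infty$.

Let $L=\kappa m$, and apply (A2) to $T^L_{q,q'}h$. By (4.1),
$$\|F\|_\infty\le A^LW^{1/2}\|F\|_{L^2(\lambda)}+2(AC_2/L)^L\|h\|_{-1}.$$
The constants $C_1,C_2$ do not depend on $\kappa$. If $\kappa\ge\max(AC_2,C_1+1)$, then $2m^{C_1m}(AC_2/L)^L\le2m^{-m}\le\frac12$, and the last term can be absorbed. □

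## 5. Proofs of Theorems

We write $x\lesssim y$ for $x\le\Lambda^Cy$. Under (A1), Lemma 4.7(b) shows that for $q\in\mathcal Q_m$,

$$\|q-q_0\|_{-1}\le\Lambda^{-C}\ \Longrightarrow\ q=q_\theta\ \text{ with }\theta\in\Theta_0\text{ and }|\theta-\theta_0|\lesssim\|q-q_0\|_{-1}.\tag{5.1}$$

*Proof of Theorem 2.3.* The upper bound follows from Lemma 4.2 and $s\le W$. For fixed $v$ and small $t>0$, Lemma 4.2, (5.1) and Proposition 4.8 give
$$t|v|\lesssim\|u^\infty_{q_{\theta_0+tv}}-u^\infty_{q_0}\|_{L^2(\lambda)} .$$
Divide by $t$ and let $t\to0$. □

*Proof of Theorem 2.4.* Put $t=\sqrt{\log N}$ and $\mathbb N=\mathbb N_{\theta_0}$. The constant $C_0$ is chosen last. Since $\delta_N\le1$, each of the finitely many quantities of the form $\Lambda^Ct^3/\sqrt N$ below can be taken to be as small as we need.

**Step 1: a good event.** As $\dim\Sigma\le4$, the Hilbert space $H=H^3(\Sigma)$ embeds in $C(\Sigma)$ and is an algebra. Define the random functionals
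$$\xi_N(F)=N^{-1/2}\sum_{i,j}\operatorname{Re}\big(\bar\varepsilon_{ij}F(X_{ij})\big),\qquad \lambda_N(F)=\frac1{Ns}\sum_{i,j}F(X_{ij}).$$
Given the design, $\xi_N$ is a centred Gaussian element of the real dual $H^*$, with $E\|\xi_N\|^2\le Cs$. The functional $\lambda_N-\lambda$ is an average of $N$ bounded, centred, i.i.d. Hilbert space valued variables. Gaussian concentration and the bounded differences inequality show that each of the bounds

$$\|\xi_N\|_{H^*}\le C\sqrt s\,t,\qquad \|\lambda_N-\lambda\|_{H^*}\le Ct/\sqrt N\tag{5.2}$$

holds with probability at least $1-1/N$. Likelihood ratios have mean one, so Markov's inequality and (A3) give, with the same probability,

$$\int_{\mathcal M\setminus\mathcal Q_m}e^{\ell_N(q)-\ell_N(q_0)}\,d\Pi(q)\le N^{-K-1}\pi(\theta_0).\tag{5.3}$$

We work on the intersection of these three events.

**Step 2: a global likelihood bound.** For $q\in\mathcal Q_m$, put $h=q-q_0$ and $F=u_q^\infty-u_{q_0}^\infty$. Then

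$$\ell_N(q)-\ell_N(q_0)=\sqrt N\,\xi_N(F)-\tfrac12Ns\,\lambda_N(|F|^2).\tag{5.4}$$

Lemma 4.1(c) and Proposition 4.8 give $\|F\|_H\le C\|h\|_{-1}\lesssim\|F\|_{L^2(\lambda)}$. By (5.2), it follows that $\lambda_N(|F|^2)\ge\frac12\|F\|^2_{L^2(\lambda)}$. Hence, for some $a=a(n,k,A)\ge1$,

$$\ell_N(q)-\ell_N(q_0)\le\Lambda^at\sqrt N\|h\|_{-1}-\Lambda^{-a}N\|h\|_{-1}^2.\tag{5.5}$$

Put $z_*=\mathbb N^{-1}\Delta_N$, and note that $\Delta_N\cdot z=\xi_N(\mathbb Iz)$. Increase $a$ so that
$$K\le\Lambda^a,\qquad \Lambda^{-a}I\le\mathbb N\le\Lambda^aI,\qquad |z_*|\le\Lambda^at,$$
and so that the implicit constant in (5.1) is at most $\Lambda^a$. Let
$$R=\Lambda^{10a}t,\qquad \mathcal U=\{q_\theta:\sqrt N|\theta-\theta_0|\le R\}.$$
These parameters lie in $\Theta_0$. If $q\in\mathcal Q_m\setminus\mathcal U$, then (5.1) forces $\sqrt N\|h\|_{-1}\ge\Lambda^{9a}t$, and (5.5) gives

$$\ell_N(q)-\ell_N(q_0)\le-\tfrac12\Lambda^{17a}t^2.\tag{5.6}$$

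In case (U), this bound covers all wrong combinatorial types in $\mathcal Q_m$ at once.

**Step 3: the local expansion.** On $\mathcal U$, put $z=\sqrt N(\theta-\theta_0)$. Lemma 4.2 gives $\|\sqrt NF-\mathbb Iz\|_H\lesssim t^2/\sqrt N$ and $\|\mathbb Iz\|_H\lesssim t$. Inserting these bounds and (5.2) into (5.4), we obtain

$$\Big|\ell_N(q_\theta)-\ell_N(q_0)-\Delta_N\cdot z+\tfrac12z^T\mathbb Nz\Big|\lesssim t^3/\sqrt N.\tag{5.7}$$

**Step 4: comparison of measures.** Let $\varphi$ be the density of $\mathcal N_K(z_*,\mathbb N^{-1})$, and set
$$M=\pi(\theta_0)N^{-K/2}\int_{\mathbb R^K}e^{\Delta_N\cdot z-z^T\mathbb Nz/2}\,dz .$$
The integral is at least $\Lambda^{-aK/2}\ge N^{-K/2}$. Therefore
$$M\ge\pi(\theta_0)N^{-K}\ge e^{-2\Lambda^at^2}.$$

The posterior is the normalisation of the measure $\nu=M^{-1}e^{\ell_N-\ell_N(q_0)}\Pi$. By (5.3) and (5.6), $\nu(\mathcal M\setminus\mathcal U)\le2/N$. By (5.7), the restriction of $\nu$ to $\mathcal U$ has $z$-density $\varphi(z)e^{e(z)}$, where $|e(z)|\le\delta'+\omega_N$ and $\delta'=\Lambda^Ct^3/\sqrt N$. Gaussian concentration gives $\int_{|z|>R}\varphi\le N^{-4}$.

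Thus the total mass of $\nu$ is $1+O(\delta'+\omega_N)$, and the posterior law of $z$ is within $C(\delta'+\omega_N)$ of $\mathcal N_K(z_*,\mathbb N^{-1})$. This proves the assertion on posterior mass, and (2.1) for $\Psi_N$.

**Step 5: the centrings.** Put $y=\mathbb N^{1/2}(z-z_*)$ and let $w$ be a unit vector. Under $\varphi$, the variable $w\cdot y$ is standard normal. Step 4 therefore gives
$$\Big|\int_{\mathcal U}w\cdot y\,d\nu\Big|\le C(\delta'+\omega_N)+N^{-2}.$$
Everywhere $|\theta(q)|\le Cm^{n/2}$, so $|y|\lesssim\sqrt N$, and the complement of $\mathcal U$ contributes $\lesssim N^{-1/2}$. This proves (2.2). Shifting a standard Gaussian by a vector $b$ changes it by at most $|b|$ in total variation, so (2.1) for $\bar\theta_N$ follows as well.

Finally, given the design, $\Delta_N\sim\mathcal N_K(0,\widehat{\mathbb N})$, where $z^T\widehat{\mathbb N}z=s\lambda_N(|\mathbb Iz|^2)$. The second event in (5.2) depends only on the design. On it, $\mathbb N^{-1/2}\widehat{\mathbb N}\mathbb N^{-1/2}-I$ has Hilbert–Schmidt norm $\lesssim t/\sqrt N$. Pinsker's inequality for the two Gaussian laws, integrated over the design, gives (2.3). □

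*Proof of Theorem 2.5.* Take $L=\lceil10\gamma_N\rceil$. For any fixed $C$ and large $N$, we have $(C/L)^L\le N^{-5}$. Select $J_1$ cells, where $J_1=\lceil C_*\gamma_N^{2(n-1)}\rceil$ in case (a) and $J_1=\lceil C_*\gamma_N^3\rceil$ in case (b). We use only vectors $v\in\mathbb R^{J_1}\subset\mathbb R^K$ that change the real parts of the values on these cells. For them, $\|Dv\|_\infty\le|v|$.

We claim that some unit vector $v$ satisfies

$$\|\mathbb Iv\|_\infty\le(C/L)^L.\tag{5.8}$$

In case (a), choose $C_*$ so that $J_1>\dim_{\mathbb R}\mathcal P_L$. Take $v$ with $T^L_{q_0,q_0}Dv=0$ and apply (4.1).

In case (b), let $q_0=\beta$ on $B$. The operator $U_{q_0}$ commutes with rotations, and a polynomial of degree less than $l$ has no spherical harmonic component of degree $l$. Hence the degree-$l$ component $u_l$ of $u_{q_0}(\cdot,d)$ has $H^1(B_2)$ norm at most $(C/l)^l$ for $l\ge1$, and at most $C$ for $l=0$. In $B$ we have $u_l=f_l(|x|^2)H_l(x)$, where $H_l$ is a homogeneous harmonic polynomial and
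$$f_l(r^2)=\sum_{j\ge0}\frac{\big(-k^2(1+\beta)r^2/4\big)^j}{j!\,(l+3/2)_j},$$
with $(\cdot)_j$ the rising factorial.

We have $|f_l|\ge\frac12$ on $[0,1]$ for large $l$, and near $0$ for all $l$. So $\|H_l\|_{L^2(B)}\le C\|u_l\|_{L^2(B)}$. Keeping only $l,j\le L$, we approximate $u_{q_0}(\cdot,d)$ in $L^2(B)$ to within $(C/L)^L$ by a polynomial in $x$ of degree at most $3L$, uniformly in $d$. A product of two total fields is then approximated in $L^1(B)$, to the same order, by a polynomial of degree at most $6L$. These polynomials form a space of dimension at most $CL^3$. For large $C_*$, some unit $v$ makes $Dv$ orthogonal to that space, and (5.8) follows.

By (5.8) and $s\le N$, we have $v^T\mathbb N_{\theta_0}v\le N^{-4}$. If $\mathbb N_{\theta_0}$ is invertible, then $v^T\mathbb N_{\theta_0}^{-1}v\ge N^4$. Under any posterior, $\sqrt N\,v\cdot(\theta-\hat\theta)$ lies in an interval of length $2A\sqrt{NJ_1}\le N$. The Gaussian law gives that event probability at most $1/N$. This proves the first assertion.

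For the second, Lemma 4.1(c),(d) shows that $p(q)=T^L_{q,0}q$ depends continuously on $q$ and is within $(C/L)^L$ of $u_q^\infty$. The map
$$v\mapsto p(q_{\theta_0+v})-p(q_{\theta_0-v})$$
is odd and continuous from the sphere of radius $r$ in $\mathbb R^{J_1}$ to $\mathcal P_L$. By the Borsuk–Ulam theorem it has a zero. At that zero, the Kullback–Leibler divergence between the two laws is at most $2Ns\,N^{-10}$, and Pinsker's inequality finishes the proof. □

## Appendix A. An inverse inequality for differences of media

*Proof of Lemma 4.7 in case (K).* Write $h=\sum_ja_j\chi_{D_j}$. Test $h$ against $\sum_j\bar a_j\psi(Am(x-x_j))$, where $\psi\ge0$ is a fixed bump in the unit ball and the $x_j$ are the centres of the inscribed balls. This gives $\|h\|_{-1}\ge cm^{-1-n/2}|a|$, which proves (b). Part (a) follows from
$$\|h\|_{>\rho}\le\rho^{-1}\|h\|_2\le C\rho^{-1}m^{-n/2}|a| .\qquad\square$$

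*Proof of Lemma 4.7 in case (U).* Let $q$ be $\mu$-regular and $q'$ be $\mu'$-regular, with $\mu\ge\mu'$. Dilate space by $\mu$, keeping the same letters. The cells of $q$ now have diameter at most $A$. In both complexes, disjoint simplices are at least $1/A$ apart.

**Step 1: geometry.** Let $x,x'$ be points of one complex, with barycentric coordinates $\alpha_v,\alpha'_v$ extended by zero to all vertices. Splitting $\alpha-\alpha'$ into its positive and negative parts writes $x-x'$ as $\frac12\sum_v|\alpha_v-\alpha_v'|$ times the difference of two points in disjoint simplices. Hence

$$|x-x'|\ge\frac1{2A}\sum_v|\alpha_v-\alpha'_v|.\tag{A.1}$$

Applied at the scale of each complex, this shows that the cells are uniformly non-degenerate. In particular, a cell containing $x$ contains a ball of radius $c$ inside $B(x,1)$. It also shows that the barycentre of a facet $F$ is at distance at least $c_0=1/(nA)$ from every simplex not containing $F$.

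Put $R=A+3$ and
$$\mathsf N(y)=\sup\big\{|\langle h,g\rangle|:\ g\in C_c^\infty(B(y,R)),\ \|g\|_{H^1}\le1\big\},$$
where the pairing is now the integral over $\mathbb R^n$. Summing near-optimal test functions and using bounded overlap, we get

$$\sum_{y\in\mathbb Z^n}\mathsf N(y)^2\le C\|h\|_{-1}^2.\tag{A.2}$$

**Step 2: matching cells.** We claim that for each $\epsilon>0$ there is $\delta=\delta(\epsilon,n,A)>0$ with the following property. If $\mathsf N(y)\le\delta$, then each cell of either medium that meets $B(y,2)$ has a *partner* in the other medium, that is, a cell whose vertices are within $\epsilon$ of its own.

Suppose not. Take counterexamples $q_i,q_i'$ with $y=0$ and $\mathsf N(0)\to0$. Keep only the cells that meet $\bar B_R$; their number is bounded by Step 1. Along a subsequence:

- all values converge;
- the vertices of $q_i$ converge with a fixed incidence pattern, and by (A.1) the limit is again a complex satisfying (i) and (ii);
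- the intersections of the cells of $q_i'$ with $\bar B_{R+1}$ converge to convex bodies $G$.

Both sequences of media have the same limit $q_\infty$ in $L^1(B_R)$. Let $O\subset B_R$ be the set of points near which $q_\infty$ is a.e. a non-zero constant. By (ii), its components are the non-empty sets $\operatorname{int}T\cap B_R$, where $T$ is a limit cell of $q_i$. Each non-empty set $\operatorname{int}G\cap B_R$ lies in one component, and these sets cover $O$ up to a null set.

Whichever medium the unmatched cell belongs to, it follows that some limit cell $T$ meets $\bar B_2$. This $T$ lies in $\bar B_{A+2}\subset B_R$, so by convexity it contains one of the bodies $G$. Thus some cells of $q_i'$ have bounded diameter, and the ratios $\mu_i/\mu_i'$ are bounded.

We may then assume that the vertices of $q'_i$ converge too. The components of $O$ have the same description in terms of the limit cells of $q_i'$. Hence the limit cells of the two sequences that meet $\bar B_2$ coincide. This contradiction proves the claim.

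**Step 3: a linear bound for partners.** Fix $\epsilon$ small in terms of $n$ and $A$, so that partners are unique, and fix the corresponding $\delta$. Let $\mathsf N=\mathsf N(y)\le\delta$. Let $T,T'$ be partner cells of $q,q'$, one of which meets $B(y,2)$, and let $F,F'$ be corresponding facets.

Choose coordinates $(x',x_n)$ centred at the barycentre of $F$ such that $F\subset\{x_n=0\}$. Then $F'\subset\{x_n=b(x')\}$, where $b$ is affine with coefficient norm $|b|\le C\epsilon$. By Step 1, in the ball $U$ of radius $c_0/2$ about the origin, $q$ takes constant values $\alpha_\pm$ on the two sides of $F$, and $q'$ takes constant values $\alpha_\pm'$ on the two sides of $F'$.

Testing with bumps away from both hyperplanes gives $|\alpha_\pm-\alpha_\pm'|\le C\mathsf N$. Hence, on $U$,
$$h=(\alpha_+-\alpha_-)\big(\chi_{\{x_n>0\}}-\chi_{\{x_n>b\}}\big)+O(\mathsf N).$$
Now test with $b(x')\psi(x')\psi_1(x_n)$, where $\psi\ge0$ and $\psi_1$ are fixed bumps whose product is supported in $U$, and $\psi_1=1$ near $0$. We obtain
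$$|\alpha_+-\alpha_-|\int b^2\psi\,dx'\le C\mathsf N|b| .$$
By (ii), $|b|\le C\mathsf N$. Each vertex is the intersection of $n$ uniformly transversal facet hyperplanes. So the vertices and the values of $T$ and $T'$ differ by at most $C\mathsf N$.

This proves (b). Indeed, $\mathsf N(y)\le\|h\|_{-1}$ for all $y$, and the dilation multiplies this norm by at most $\mu^{1+n/2}$. So all cells have partners. Since distinct vertices are at least $1/A$ apart, matching by proximity is an isomorphism of complexes.

**Step 4: summation.** We claim that every $g\in H^1$ supported in $B(y,2)$ satisfies

$$|\langle h,g\rangle|\le C\,\mathsf N(y)\,\|g\|_2^{1/2}\|g\|_{H^1}^{1/2}.\tag{A.3}$$

If $\mathsf N(y)>\delta$, this follows from $|h|\le2A$. Otherwise, by Step 3, $|h|\le C\mathsf N(y)$ on $B(y,2)$ outside a bounded number of slabs of width $C\mathsf N(y)$. Every hyperplane $P$ satisfies $\|g\|^2_{L^2(P)}\le2\|g\|_2\|\nabla g\|_2$. Integrating across the slabs gives (A.3).

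Sum (A.3) over a smooth partition of unity indexed by $\mathbb Z^n$. By (A.2) and Hölder's inequality,
$$|\langle h,g\rangle|\le C\|h\|_{-1}\|g\|_2^{1/2}\|g\|_{H^1}^{1/2}\qquad\text{for all }g\in H^1(\mathbb R^n).$$
Undoing the dilation, we obtain for the original $h$
$$|\langle h,f\rangle|\le C\|h\|_{-1}\big(\mu\|f\|_2\big)^{1/2}\big(\mu\|f\|_2+\|\nabla f\|_2\big)^{1/2}.$$
If $\hat f$ is supported in $|\xi|\ge\rho\ge m\ge\mu$, the right side is at most $C(m/\rho)^{1/2}\|h\|_{-1}\|f\|_{H^1}$. Duality gives (a). □
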